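# Sharp Distortion Bounds for Trees in Products of Horospheres, and Limits of the Hyperbolic Diffusion Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The hyperbolic diffusion embedding of Lin, Coifman, Mishne and Talmon maps data into an $\ell_1$ product of hyperbolic spaces, placing all the data on one horosphere in each factor. We determine how well embeddings of this form can represent trees when the features, heights and dimensions are arbitrary. With $K$ factors, the optimal worst-case distortion of $d_{\mathcal T}^\theta$ over weighted $n$-vertex trees, for $0<\theta\le1$, is
$$\Theta\Big(1+\min\Big\{\sqrt\Lambda,\ \frac{\Lambda}{\log 2K}\Big\}\Big),\qquad \Lambda=\min\Big\{\frac1{1-\theta},\ \log\log n\Big\}.$$
The same formula holds for $\ell_1$ sums of $K$ Hilbert spaces. For the tree metric itself, $2^{\sqrt{\log\log n}}$ factors are therefore no better than one, up to a constant, and a sufficiently large constant distortion $D$ takes $(\log n)^{\Theta(1/D)}$ factors. When the features come from a Markov chain on the vertices, as in the original method, and $1/4\le\alpha<1$ is its scaling parameter, complete binary trees force distortion $\Omega(\sqrt\Lambda)$ for every chain and every $K$.

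## 1. Introduction

Hyperbolic spaces are a standard target for hierarchical data. Every finite tree embeds in the hyperbolic plane with distortion arbitrarily close to one (Sarkar, 2011), although the coordinates may need high precision (Sala et al., 2018). Products of several spaces offer further freedom (Gu et al., 2019).

Lin et al. (2023), building on Leeb and Coifman (2016), use one hyperbolic factor for each time scale of a diffusion on the data. The sum of the distances in the factors is their *hyperbolic diffusion distance* (HDD). Their Theorem 1 states that, under heat kernel assumptions and with enough scales and samples, HDD is equivalent to $d_{\mathcal T}^{2\alpha}$ for $0<\alpha<1/2$. Neither the equivalence constant nor the number of scales is quantified. Their experiments, and the subsequent work of Lin et al. (2025), use the endpoint $\alpha=1/2$.

In this paper, we ask how far this guarantee could be improved by better features or more scales. Within each factor, the method puts every data point at the same height in the half-space. This reduces the question to approximating a tree metric by a sum of $K$ Euclidean metrics of unrestricted dimension.

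The two ends of that problem are known. For $K=1$, the optimal distortion is $\Theta(\sqrt{\log\log n})$ (Bourgain, 1986; Matoušek, 1999). With $K=O(\log n)$, constant distortion is possible even with one-dimensional summands (Lee et al., 2013).

In between, the best lower bound we can extract from earlier work uses a device of Lee and Naor (2004). One replaces the $\ell_1$ sum by an $\ell_p$ sum with $p=1+1/\log 2K$, and applies uniform convexity or Markov convexity (Lee et al., 2009). This gives $\Omega(\sqrt{\log\log n/\log 2K})$. We show that the true answer is the square of this bound, capped at $\sqrt{\log\log n}$.

We make three contributions. First, we determine the optimal distortion simultaneously in $n$, $K$ and the exponent $\theta$ (Theorem 1). Second, we show that arbitrary curvatures, and heights varying in any fixed bounded ratio, leave the worst case over weighted trees unchanged up to an absolute constant (Theorem 2). Third, we show that no diffusion on the vertices, with any number of scales, keeps the equivalence constant bounded uniformly over trees as $\alpha\to1/2$ (Theorem 3).

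## 2. Background

We write $\log$ for the base-two logarithm and $\ln$ for the natural one. All constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ are absolute.

**Half-Space Model.** A point of hyperbolic space is a pair $(u,t)$, where $u$ is a Euclidean vector and $t>0$ is the *height*. With $\psi(z)=2\sinh^{-1}(z/2)$, the distance is
$$d_{\mathbb H}\big((u,t),(u',t')\big)=\psi\left(\sqrt{\frac{\|u-u'\|^2+(t-t')^2}{tt'}}\right).\tag{1}$$
A set of constant height is a *horosphere*. We always equip it with the ambient distance (1).

**Euclidean Pseudometrics.** A pseudometric on a finite set is *Euclidean* if it equals $\|f(x)-f(y)\|$ for some map $f$ into Hilbert space. We use three classical facts (Schoenberg, 1938).

- **(E1)** The squares of Euclidean pseudometrics form a closed convex cone.
- **(E2)** For $s>0$, there are unit vectors $G_s(u)$ with $\langle G_s(u),G_s(u')\rangle=e^{-\|u-u'\|^2/s^2}$. In particular, $\|G_s(u)-G_s(u')\|\asymp\min\{1,\|u-u'\|/s\}$.
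- **(E3)** If $\rho$ is Euclidean, so is $\rho^\theta$ for $0<\theta\le1$.

**Hyperbolic Diffusion Distance.** Let $Q_0,\dots,Q_{K-1}$ be stochastic matrices with $Q_{k-1}=Q_k^2$. The row $Q_k(x,\cdot)$ is the density at time $2^{-k}$ of the diffusion started at $x$. For $0<\alpha<1$,
$$d_{\rm HDD}(x,y)=\sum_{k=0}^{K-1}2\sinh^{-1}\Big(2^{1-k\alpha}\big\|\sqrt{Q_k(x,\cdot)}-\sqrt{Q_k(y,\cdot)}\big\|\Big).\tag{2}$$
Our $K$ counts factors, so it is one more than the maximal scale of Lin et al. (2023).

## 3. Problem Formulation

Let $\mathcal T$ be a tree with positive edge lengths and at most $n$ vertices, where $n\ge4$. Let $d_{\mathcal T}$ be its path metric, and fix $0<\theta\le1$. The *distortion* of a pseudometric $\rho$ on the vertices is the least $D$ such that
$$\sigma d_{\mathcal T}^\theta\le\rho\le D\sigma d_{\mathcal T}^\theta\quad\text{for some }\sigma>0.$$

A *horospherical embedding with $K$ factors* is a map $x\mapsto\big((u_k(x),t_k)\big)_{k=0}^{K-1}$ whose heights $t_k$ do not depend on $x$. Its distance is
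$$\rho(x,y)=\sum_{k=0}^{K-1}\psi\big(\|u_k(x)-u_k(y)\|/t_k\big).\tag{3}$$
HDD is the case $u_k(x)=\sqrt{Q_k(x,\cdot)}$ and $t_k=2^{k\alpha-2}$, with target exponent $\theta=2\alpha$. We seek the least distortion of (3) over all features and heights. The answer is expressed through
$$\Lambda=\min\Big\{\frac1{1-\theta},\log\log n\Big\},\qquad \Phi(\Lambda,K)=1+\min\Big\{\sqrt\Lambda,\frac{\Lambda}{\log2K}\Big\},$$
where $1/0=\infty$. Note that $\Lambda\ge1$.

## 4. An Optimal Horospherical Embedding

We first identify the distances of the form (3), by a direct application of Schoenberg's theory.

**Proposition 1.** *On a finite set, every summand of (3) is a Euclidean pseudometric. Conversely, every sum of $K$ Euclidean pseudometrics is a limit of rescaled distances of the form (3).*

The proof is in Appendix A. It therefore suffices to construct $K$ Euclidean pseudometrics with a suitable sum. We use a path decomposition, as Matoušek (1999) does, and weight the scales as in Assouad (1983). The additional step is to assign consecutive layers of the tree to different factors. A single scale then serves distances ranging over a ratio of $2K$.

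**Paths.** Root the tree and regard its edges as intervals. Write $[x,y]$ for a geodesic, $\gamma_x$ for the geodesic from the root to $x$, and $|\cdot|$ for length.

Partition the edges into descending paths as follows. Every edge at the root starts a path. A path entering a non-leaf vertex continues to one child with the most descendants, and the edges to the other children start new paths. The number of descendants at least halves along such an edge, so $\gamma_x$ uses at most $L=1+\log n$ paths. For a point $z$ inside an edge, let $\ell(z)$ be its distance to the top of its path. With orthonormal vectors $e_P$ indexed by the paths, set
$$g(x)=\sum_P|\gamma_x\cap P|\,e_P.$$

**Cells.** Put $\beta=2K$, and let $s$ range over the integer powers of $\beta$. A *cell* of scale $s$ and level $i\ge0$ consists of the descendants at distance in $(0,s]$ from a point of depth $is$, called its *top*. With orthonormal vectors $e_C$ indexed by the cells of scale $s$, define
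$$Z_s=\{z: s/L\le\ell(z)\le8\beta s\},\qquad f_{s,k}(x)=\sum_{\operatorname{level}(C)\equiv k\ (\mathrm{mod}\ K)}|\gamma_x\cap C\cap Z_s|\,e_C.$$

**Factors.** By (E2), there is a Euclidean pseudometric
$$\tau_{s,k}(x,y)\asymp\min\{s,\|f_{s,k}(x)-f_{s,k}(y)\|\}.$$
For $0\le k<K$, define
$$\rho_k(x,y)^2=\mathbf 1_{k=0}\,\|g(x)-g(y)\|^{2\theta}+\sum_s s^{2\theta-2}\tau_{s,k}(x,y)^2.\tag{4}$$
The series converges because $\tau_{s,k}\lesssim s$ and $Z_s$ is empty for large $s$. Each $\rho_k$ is Euclidean by (E1) and (E3).

## 5. Theoretical Guarantees and Limits

Our main result shows that this construction, run with the best number of factors not exceeding $K$, is optimal in the worst case.

**Theorem 1.** *Let $n\ge4$, $K\ge1$ and $0<\theta\le1$.*

*(i) Every weighted tree with at most $n$ vertices has a horospherical embedding with $K$ factors and distortion $\lesssim\Phi(\Lambda,K)$.*

*(ii) If $\mathcal T$ is a complete binary tree with $n$ vertices and unit edges, every such embedding has distortion $\gtrsim\Phi(\Lambda,K)$.*

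*Both statements also hold for embeddings into an $\ell_1$ sum of $K$ Hilbert spaces.*

Consequently, there are absolute constants $c,C>0$ such that, for $C\le D\le c\sqrt\Lambda$, the least number of factors that achieves distortion $D$ on all trees with at most $n$ vertices is $2^{\Theta(\Lambda/D)}$. At $\theta=1$ this is $(\log n)^{\Theta(1/D)}$. The convexity argument in Section 1 gives only $(\log n)^{\Omega(1/D^2)}$.

The intuition for the lower bound is as follows. Branches can separate by turning within a factor, or by moving at different speeds in the different factors. Speeds provide only $K$ degrees of freedom, so when there are many branches, some path must turn at every scale. A turn is paid for either by a loss of length or by a large change of speed. Over $\Lambda$ scales, the first source supplies $O(\sqrt\Lambda)$ turning. An entropy estimate limits the second to $O(\log(2K\Lambda))$.

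The use of forks with many branches is familiar from the study of countably branching trees (Baudier et al., 2010; Baudier and Zhang, 2016; Baudier and Gartland, 2021). Separating the two costs is what gives the sharp dependence on $K$.

Next, we relax the horosphere constraint. For an integer $w\ge0$, an embedding has *width $w$* if, in each factor, the heights of any two data points have ratio at most $2^w$. We also allow the distance in factor $k$ to be $\lambda_kd_{\mathbb H}$ for any $\lambda_k>0$, which amounts to choosing its curvature.

**Theorem 2.** *Consider embeddings of width $w$ into an $\ell_1$ product of $K$ hyperbolic spaces of arbitrary dimensions and curvatures.*

*(i) On a complete binary tree with $n$ vertices and unit edges, the distortion is $\gtrsim\Phi(\Lambda,K(w+1))$.*

*(ii) For all $n,\theta,K,w$, there is a weighted tree with at most $n$ vertices, depending on these parameters, on which the distortion is $\gtrsim\Phi(\Lambda,K)$.*

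Theorem 1 leaves room for improvement when $K$ is large. Diffusion features cannot use that room, because only $O(\Lambda)$ of their scales matter to the lower bound.

**Theorem 3.** *Let $1/4\le\alpha<1$ and $0<\theta\le1$. On a complete binary tree with $n$ vertices and unit edges, the distance (2) has distortion $\gtrsim\sqrt\Lambda$, for every $K$ and all stochastic matrices on the vertices with $Q_{k-1}=Q_k^2$. In particular, for $1/4\le\alpha\le1/2$, its distortion with respect to $d_{\mathcal T}^{2\alpha}$ is*
$$\gtrsim\min\big\{(1-2\alpha)^{-1/2},\ \sqrt{\log\log n}\big\}.$$

No reversibility or heat kernel estimate is assumed. The theorem is compatible with an equivalence whose constants depend on the tree, and we do not claim that the heat kernel attains this bound.

Last, the ablation study of Lin et al. (2023) compares ways of combining the factors. Two alternatives to the sum can also be analyzed sharply.

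**Corollary 1.** *If the sum in (3) is replaced by the $\ell_2$ norm of its terms, the optimal worst-case distortion is $\asymp\sqrt\Lambda$ for every $K$. If it is replaced by their maximum, the optimum is $\asymp1+\sqrt{\Lambda/K}$.*

Thus the maximum reaches bounded distortion with about $\Lambda$ factors, whereas the sum needs exponentially many in $\Lambda$. The proofs appear in Appendices B–D.

## 6. Conclusion

We determined, up to absolute constants, the worst-case distortion of trees and their snowflakes in $\ell_1$ products of horospheres. Additional factors begin to help only beyond $K=2^{\Theta(\sqrt\Lambda)}$, and HDD with $\alpha\ge1/4$ cannot benefit from them on complete binary trees. Our matching construction uses the tree itself. We have not addressed whether comparable features can be learned from observations.

## Appendix A. Proof of Proposition 1

Let $F(s)=(\sinh^{-1}\sqrt s)^2$, so that $\psi(z)^2=4F(z^2/4)$. Then
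$$F'(s)=\frac{\sinh^{-1}\sqrt s}{\sqrt{s(1+s)}}=\int_0^1\frac{dv}{1+s(1-v^2)}.$$
Integrating in $s$ and using $\ln(1+a)=\int_0^\infty(1-e^{-ar})e^{-r}\,dr/r$ gives
$$F(s)=\int_0^1\!\!\int_0^\infty\big(1-e^{-sr(1-v^2)}\big)\frac{e^{-r}}{r(1-v^2)}\,dr\,dv.$$
By (E2), each kernel $1-e^{-c\|u-u'\|^2}$ with $c>0$ is a squared Euclidean pseudometric. The first claim follows from (E1). For the converse, give all factors the same height $t$ and note that $t\psi(z/t)\to z$ as $t\to\infty$. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

### B.1. The Upper Bound

The metric $d_{\mathcal T}^{1/2}$ is Euclidean: use one coordinate for each edge, equal to the square root of its length if it lies on $\gamma_x$, and zero otherwise. By (E3), we may therefore assume $\theta\ge1/2$. Put $\varepsilon=1-\theta\le1/\Lambda$.

Factors may be left unused, and $\Phi(\Lambda,\lfloor2^\Lambda\rfloor)\le2$. So we may also assume $K\le2^\Lambda$, which gives $K^\varepsilon\le2$. Fix distinct vertices $x,y$, and write $d=d_{\mathcal T}(x,y)$.

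**Expansion.** Let $U_s=s^{-\varepsilon}\sum_k\tau_{s,k}(x,y)$. The cells of one scale are disjoint. Bounding $\ell_2$ norms by $\ell_1$ norms gives $\|g(x)-g(y)\|\le d$ and
$$U_s\lesssim s^{-\varepsilon}\min\{Ks,\ |[x,y]\cap Z_s|\}\le K^\varepsilon d^\theta\le2d^\theta.\tag{5}$$
The scales $s<d/K$ contribute $\lesssim K\sum_{s<d/K}s^\theta\lesssim d^\theta$ to $\sum_sU_s$.

We bound the remaining scales in two ways. If $\varepsilon>0$, summing a geometric series gives
$$\sum_{s\ge d/K}U_s\lesssim\frac{d\,(K/d)^\varepsilon}{1-\beta^{-\varepsilon}}\lesssim d^\theta\Big(1+\frac1{\varepsilon\log\beta}\Big).$$
Also, each point lies in $Z_s$ for at most $1+\log_\beta(8\beta L)$ scales, so
$$\sum_{s\ge d/K}U_s\lesssim(K/d)^\varepsilon\sum_s|[x,y]\cap Z_s|\lesssim d^\theta\Big(1+\frac{\log\log n}{\log\beta}\Big).$$
Together, these estimates give
$$\sum_k\rho_k(x,y)\le d^\theta+\sum_sU_s\lesssim\Big(1+\frac\Lambda{\log2K}\Big)d^\theta.\tag{6}$$
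When $K=1$, (5) and (6) give the stronger estimate
$$\rho_0(x,y)^2\le d^{2\theta}+\sum_sU_s^2\lesssim\Lambda d^{2\theta}.\tag{7}$$

**Contraction.** Let $o$ be the lowest common ancestor of $x$ and $y$. We may assume $r=d_{\mathcal T}(o,x)\ge d/2$. Let $P$ be the path of the decomposition that contains the first edge of $[o,x]$. It has no edge in $[o,y]$, so $\|g(x)-g(y)\|\ge|[o,x]\cap P|$. If this length is at least $r/2$, then $\rho_0(x,y)\gtrsim d^\theta$.

Otherwise, choose the scale $s$ with $r/(8\beta)<s\le r/8$. The set $[o,x]\setminus P$ has length greater than $r/2$. The paths it uses start on $[o,x]$, so $\ell\le r<8\beta s$ on it. Remove the points with $\ell<s/L$, and the points within distance $s$ of $o$. Each removal costs length at most $s$. This leaves a set $E\subset Z_s$ with $|E|\ge r/4$.

A cell meeting $E$ has its top on $[o,x]$ strictly below $o$, so it is disjoint from $\gamma_y$. There is at most one such cell per level, and these cells occupy at most $r/s+1\le16K+1$ consecutive levels. Hence each residue class modulo $K$ contains at most 17 of them.

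Let $E_k$ be the part of $E$ in residue class $k$. Some cell contains at least $|E_k|/17$ of its length, and this amount is at most $s$. Thus $\tau_{s,k}(x,y)\gtrsim|E_k|$, and
$$\sum_k\rho_k(x,y)\gtrsim s^{-\varepsilon}|E|\gtrsim d^\theta.$$
Taking the better of (6) and (7), and applying Proposition 1, proves Theorem 1(i). ∎

### B.2. Trees of Large Degree

**Lemma B.1.** *Let $d$ be the metric of the complete $b$-ary tree of depth $h=2^m$ with unit edges, where $m\ge1$. Suppose that $\rho(x,y)=\sum_{k=0}^{K-1}\|f_k(x)-f_k(y)\|$ for maps $f_k$ into Hilbert space, that $d\le\rho\le Dd$, and that $b>(1+2D)^K$. Then*
$$\frac m{2D}\le\sqrt{24m}+1+72\ln(1+Km).$$
*In particular, $D\gtrsim m/(\sqrt m+\log2K)$.*

*Proof.* **Step 1: a path that turns at every scale.** Each integer $0<j<h$ is the midpoint of exactly one dyadic interval $[j-r,j+r]\subset[0,h]$. Here $r$ is the largest power of two dividing $j$.

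Fix a vertex $v$ of depth $j$, and let $u$ be its ancestor of depth $j-r$. Let $e_k$ be the unit vector along $f_k(v)-f_k(u)$, or zero if that difference vanishes. For a descendant $y$ of $v$ of depth $j+r$, write
$$f_k(y)-f_k(v)=\pi_k(y)e_k+z_k(y),\qquad\pi_k(y)=\langle f_k(y)-f_k(v),e_k\rangle.$$
Call a child of $v$ *straight* if its subtree contains such a $y$ with $\sum_k\|z_k(y)\|\le r/2$. Choose one witness $y$ for each straight child. Witnesses $y,y'$ of different children satisfy
$$2r\le\rho(y,y')\le\|\pi(y)-\pi(y')\|_1+r.$$
The vectors $\pi(y)$ are therefore $r$-separated in the ball of radius $Dr$ in $\ell_1^K$. Comparing volumes shows that there are at most $(1+2D)^K$ of them. Hence some child of $v$ is not straight.

Start at the root, move to any child, and from then on always move to a child that is not straight. This gives a path $x_0,\dots,x_h$. For a dyadic interval $I=[i,i']$ of length at least one, put
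$$v_k(I)=\frac{f_k(x_{i'})-f_k(x_i)}{D|I|},\qquad\text{so that}\quad\sum_k\|v_k(I)\|\le1.$$
If $|I|\ge2$, let $I^-$ and $I^+$ be its left and right halves. Then $v_k(I)=\tfrac12(v_k(I^-)+v_k(I^+))$. Let $p_k(I)$ be the distance from $v_k(I^+)$ to the span of $v_k(I^-)$. By the choice of the path,
$$\sum_kp_k(I)>\frac1{2D}\qquad\text{whenever }|I|\ge2.\tag{8}$$

**Step 2: the cost of one turn.** Put $\eta=1/(Km)$ and $\varphi(t)=(t+\eta)\ln(1+t/\eta)$. On $[0,\infty)$, this function is nonnegative and increasing, with $\varphi''(t)=1/(t+\eta)$.

Fix $I$ and $k$. Write $p=p_k(I)$, and let $A,B,V$ be the norms of $v_k(I^-),v_k(I^+),v_k(I)$, respectively. Define
$$\delta=\frac{A+B}2-V,\qquad\kappa=\frac{\varphi(A)+\varphi(B)}2-\varphi(V).$$
Both are nonnegative. We claim that
$$p\le\eta+\sqrt{12(A+B)\delta}+36\kappa.\tag{9}$$

- If $B\le\eta$, then $p\le B\le\eta$.
- If $\eta<B\le3A$, let $\omega$ be the angle between $v_k(I^-)$ and $v_k(I^+)$. Then $p=B\sin\omega$, and
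$$4(A+B)\delta\ge(A+B)^2-4V^2=2AB(1-\cos\omega)\ge AB\sin^2\omega\ge p^2/3.$$
- If $B>\max\{\eta,3A\}$, then $\varphi''\ge1/(2B)$ on $[A,B]$. Since $V\le(A+B)/2$,
$$\kappa\ge\frac{(B-A)^2}{16B}\ge\frac B{36}\ge\frac p{36}.$$

This proves (9).

**Step 3: summation.** Let $\sum^*$ denote the sum over all $k$ and all dyadic $I$ with $|I|\ge2$, with weight $|I|/h$. The intervals have total weight $m$. Hence $\sum^*\eta=1$ and $\sum^*(A+B)\le2m$.

For any function $F$ on dyadic intervals, telescoping gives
$$\sum_{|I|\ge2}\frac{|I|}h\Big(\frac{F(I^-)+F(I^+)}2-F(I)\Big)=\frac1h\sum_{|I|=1}F(I)-F([0,h]).$$
Apply this to $F(I)=\sum_k\|v_k(I)\|$ and to $F(I)=\sum_k\varphi(\|v_k(I)\|)$. We obtain
$$\sum\nolimits^*\delta\le1,\qquad\sum\nolimits^*\kappa\le(1+K\eta)\ln(1+1/\eta)\le2\ln(1+Km).$$
Now sum (9). By (8), the left side is at least $m/(2D)$. By Cauchy–Schwarz, the square roots contribute at most $\sqrt{24m}$. The lemma follows. ∎

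### B.3. Binary Trees

The next statement allows a small additive error, which we need for Theorem 3. Together with Proposition 1, the case $\rho'=\rho$ proves Theorem 1(ii).

**Proposition B.2.** *Let $\rho$ have distortion $D$ on a complete binary tree with $n$ vertices and unit edges. Suppose that a sum $\rho'$ of $K$ Euclidean pseudometrics satisfies $0\le\rho-\rho'\le2^{-\Lambda}\max\rho$. Then $D\gtrsim\Phi(\Lambda,K)$.*

*Proof.* Let $H$ be the depth of the tree, and put
$$m=\lfloor\Lambda/5\rfloor,\qquad h=2^m,\qquad q=\lfloor H/(2h)\rfloor.$$
Since $D\ge1$ and $\Phi\le1+\sqrt\Lambda$, we may assume that $\Lambda$ exceeds a large absolute constant and that $D\le\Lambda$. We may also assume $K\le h$, since otherwise $\Phi\le6$. From $h^5\le2^\Lambda\le H+1$, we get $q\ge h^3$ and $H\le4qh$.

Place the complete $2^q$-ary tree of depth $h$, with metric $d$, inside the binary tree. The root goes to the root. The children of a placed vertex are reached by $q$ arbitrary downward steps followed by $q$ left steps. On the resulting set $Y$,
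$$qd\le d_{\mathcal T}\le2qd.$$
Nonzero values of $d$ lie in $[1,2^{m+1}]$, and $(m+1)(1-\theta)\le1$. Hence $d/2\le d^\theta\le d$, and so $q^\theta d/2\le d_{\mathcal T}^\theta\le2q^\theta d$ on $Y$.

Rescale $\rho$ and $\rho'$ together so that $2q^{-\theta}d_{\mathcal T}^\theta\le\rho\le2Dq^{-\theta}d_{\mathcal T}^\theta$. Then $d\le\rho\le4Dd$ on $Y$. On the whole tree, $\max\rho\le2D(2H/q)^\theta\le16Dh$. Therefore
$$\rho-\rho'\le16\Lambda\,2^{-4\Lambda/5}\le\tfrac12,$$
and $d\le2\rho'\le8Dd$ on $Y$.

Finally, $(1+16D)^K\le(1+16\Lambda)^h<2^{h^3}\le2^q$. Lemma B.1 thus applies to $2\rho'$, with $8D$ in place of $D$. It gives $D\gtrsim\Lambda/(\sqrt\Lambda+\log2K)$, which proves the claim. ∎

### B.4. Proof of Corollary 1

By Proposition 1 and (E1), the $\ell_2$ combination of the factors is Euclidean. Its optimum is therefore the case $K=1$ of Theorem 1. The maximum is within a factor $\sqrt K$ of the $\ell_2$ combination, which gives the second lower bound.

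For the matching upper bound, we may again assume $\theta\ge1/2$. Take the one-factor construction (4), and move the term of scale $s=2^i$ to factor $i\bmod K$, keeping the term of $g$ in factor zero. The contraction estimate used a single term of (4), so it holds for the maximum.

Within each factor, consecutive scales now have ratio $2^K$, and each point lies in at most $1+\log(16L)/K$ of the sets $Z_s$. The two estimates preceding (6) give $\sum U_s\lesssim(1+\Lambda/K)d^\theta$ over these scales. By (5), the squared distance in each factor is $\lesssim(1+\Lambda/K)d^{2\theta}$. The limit in Appendix A transfers the construction to horospheres. ∎

## Appendix C. Proof of Theorem 2

**Lemma C.1.** *On a finite subset of hyperbolic space whose heights have ratio at most $2^w$, the distance $d_{\mathbb H}$ is within an absolute factor of a sum of $w+1$ Euclidean pseudometrics.*

*Proof.* Dilations are isometries, so assume that the heights lie in $[1,2^w]$. Consider points $(u,t)$ and $(u',t')$ with $t\le t'$, and put $z=\|u-u'\|$. By (1), their distance is at least each of $\ln(t'/t)$ and $\psi(z/t')$. By the triangle inequality through $(u,t')$, it is at most their sum.

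Let $c_j(t)=\min\{1,\max\{0,j-\log t\}\}$. This vanishes for $2^j\le t$ and equals one for $2^j\ge2t$. Consequently,
$$\psi(z/t)\asymp\sum_{j\in\mathbb Z}c_j(t)\min\{1,z/2^j\},\tag{10}$$
since both sides are $\asymp z/t$ for $z\le t$, and $\asymp1+\log(z/t)$ for $z>t$.

For $1\le j\le w$, let $F_j(u,t)=c_j(t)G_{2^j}(u)$. For unit vectors $G,G'$ and $c\ge c'\ge0$, we have
$$\|cG-c'G'\|^2=(c-c')^2+cc'\|G-G'\|^2.$$
This identity and the triangle inequality give
$$\|F_j(u,t)-F_j(u',t')\|\asymp c_j(t)-c_j(t')+c_j(t')\min\{1,z/2^j\}.$$
Sum over $1\le j\le w$, and add $\psi(z/2^w)$, which is Euclidean by Proposition 1. The differences $c_j(t)-c_j(t')$ sum to $\log(t'/t)$. By (10), applied at heights $2^w$ and $t'$, the remaining terms sum to $\asymp\psi(z/t')$. ∎

Part (i) follows by applying the lemma in each factor and then Theorem 1(ii).

For part (ii), we may assume that $\Lambda$ is large and that $K\le2^\Lambda\le\log n$, since otherwise $\Phi$ is bounded. Put
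$$H=\lfloor\tfrac12\log n\rfloor,\qquad M=8H\Lambda K(w+1),\qquad s_i=M^i\quad(0\le i\le K).$$
Glue $K+1$ complete binary trees of depth $H$ at their roots, giving copy $i$ edges of length $s_i^{1/\theta}$. The result has at most $n$ vertices. The parameter $\Lambda$ of a single copy is at least $\Lambda-2$.

Suppose an embedding has distortion $D\le\Lambda$, as otherwise we are done. Rescale the $\lambda_k$ so that its distance satisfies $d_{\mathcal T}^\theta\le\rho\le Dd_{\mathcal T}^\theta$. Distinct points of copy $i$ then satisfy $s_i\le\rho\le2H\Lambda s_i$. The $K+1$ open intervals
$$\Big(\frac{s_i}{4K(w+1)},\ 2H\Lambda s_i\Big)$$
are disjoint, so one of them contains no $\lambda_k$. Restrict to that copy.

- If $\lambda_k\ge2H\Lambda s_i$, the image in factor $k$ has $d_{\mathbb H}$-diameter at most one. Its heights have ratio at most $e$, so by (1) its distance is within an absolute factor of a Euclidean pseudometric.
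- If $\lambda_k\le s_i/(4K(w+1))$, move all points in factor $k$ vertically to their least height. Each distance in that factor changes by at most $2\lambda_kw\ln2\le s_i/(2K)$. The new distance is Euclidean by Proposition 1.

The additive changes total at most $s_i/2\le\rho/2$. Hence, on this copy, $\rho$ is within an absolute factor of a sum of $K$ Euclidean pseudometrics. Theorem 1(ii) completes the proof. ∎

## Appendix D. Proof of Theorem 3

Let $R_k$ be the maximum of the $k$-th summand of (2), and let $R=\max d_{\rm HDD}$. Let $\delta_k$ be the largest total variation distance between two rows of $Q_k$. This quantity is submultiplicative (Levin and Peres, 2017, §4.4), so $\delta_{k-1}\le\delta_k^2$.

Probability vectors $\mu,\nu$ satisfy
$$\mathrm{TV}(\mu,\nu)\le\|\sqrt\mu-\sqrt\nu\|\le\sqrt{2\,\mathrm{TV}(\mu,\nu)}.$$
Also, $z/2\le\sinh^{-1}z\le z$ for $0\le z\le2\sqrt2$. Therefore
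$$2\cdot2^{-k\alpha}\delta_k\le R_k\le6\cdot2^{-k\alpha}\sqrt{\delta_k},\qquad R_k\le R.\tag{11}$$
Let $k_0$ be the least index with $\delta_{k_0}\ge1/2$, or $k_0=K$ if there is none.

If $k_0\le k<K$, then (11) gives $R\ge2^{-k_0\alpha}$, and hence
$$R_k\le6R\,2^{-(k-k_0)\alpha}.$$

If $k=k_0-1-j\ge0$ with $j\ge1$, put $\delta=\delta_{k_0-1}<1/2$. Then $\sqrt{\delta_k}\le\delta^{2^{j-1}}\le\delta\,2^{1-2^{j-1}}$. Using (11) at $k$ and at $k_0-1$, together with $\alpha<1$, gives
$$R_k\le6R\,2^{\,j-2^{j-1}}.$$

The remaining index $k_0-1$, if present, satisfies $R_{k_0-1}\le R$. Since $\alpha\ge1/4$, we conclude that
$$R_k\lesssim R\,2^{-|k-k_0|/4}\qquad\text{for all }k.$$

For a large absolute integer $C$, the summands with $|k-k_0|>C\Lambda$ therefore total at most $2^{-\Lambda}R$. At most $2C\Lambda+1$ summands remain, and each is Euclidean by Proposition 1. By Proposition B.2, the distortion is
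$$\gtrsim\Phi\big(\Lambda,\lceil2C\Lambda+1\rceil\big)\gtrsim\sqrt\Lambda.\qquad∎$$
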